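# The Limits of One-Sided Local Integration of Prox-Regular Functions

Claude

*Autonomous unpublished manuscript*

Boralugoda and Poliquin proved that two functions with the same limiting subgradients differ by a constant near a pair $(\bar x,\bar v)$, provided both are prox-regular there and one is subdifferentially continuous. We ask when one prox-regular function is enough. Let $f$ on $\mathbb R^n$ be prox-regular at every point for every subgradient, with a prescribed local modulus of continuity. We show that the hypothesis on the second function can be dropped for all such $f$ exactly when $n=1$ or the modulus is Lipschitz. In every other case there is such an $f$ with a tilt-stable global minimizer whose entire limiting subdifferential is shared by a continuous function with no local minimizer. The proof rests on a flexibility theorem: for $n\ge2$, a locally equi-Lipschitz family whose subgradients are locally uniformly bounded away from zero can be uniformly approximated by prox-regular functions that all have the same subdifferential and nearly the same lower bound.

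*Keywords:* Prox-regular, integration of subgradients, limiting subgradients, primal-lower-nice, tilt stability, modulus of continuity.

*2020 Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 90C31.

## 1. Introduction and main results

An integration theorem says that functions in some class are fixed, up to a constant, by their subgradients. The model is Rockafellar's theorem on convex functions [15]. Poliquin [12] obtained a local version for primal-lower-nice (pln) functions. It was carried to Hilbert spaces in [17] and [3], and recently to Banach spaces in [8].

We recall the terms needed for the prox-regular case. Let $f$ be lower semicontinuous (l.s.c.) with values in $\mathbb R\cup\{+\infty\}$. We write $v\in\partial_pf(x)$ if $f(x)$ is finite and, for some $r\geq 0$,

$$f(x')\ge f(x)+\langle v,x'-x\rangle-\tfrac r2\|x'-x\|^2 \tag{1}$$

for all $x'$ near $x$. The limiting subdifferential is denoted by $\partial f$. For a continuous function on $\mathbb R^n$, its graph is the closure of $\operatorname{gph}\partial_pf$.

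The function $f$ is *prox-regular at $\bar x$ for $\bar v\in\partial f(\bar x)$* if (1) holds, with a single $r$, for all $x'$ near $\bar x$ and all $(x,v)\in\operatorname{gph}\partial f$ with $(x,v,f(x))$ near $(\bar x,\bar v,f(\bar x))$. It is *prox-regular* if this is true at every pair in $\operatorname{gph}\partial f$. As usual, nothing is required where $\partial f$ is empty. It is *subdifferentially continuous* at $\bar x$ for $\bar v$ if $f(x)\to f(\bar x)$ as $(x,v)\to(\bar x,\bar v)$ in $\operatorname{gph}\partial f$. We say that $g-f$ is *constant near $(\bar x,\bar v)$* if, for some $\varepsilon>0$, it is constant on

$$\{x:\ \|x-\bar x\|<\varepsilon,\ \text{and } \|v-\bar v\|<\varepsilon\text{ for some }v\in\partial f(x)\}.$$

**Theorem 1.1 (Boralugoda and Poliquin [4], Theorem 1.2).** *Let $f$ and $g$ be l.s.c. functions on a Hilbert space with $\partial f=\partial g$ near $\bar x$. If both are prox-regular at $\bar x$ for $\bar v$, and $f$ is subdifferentially continuous there, then so is $g$, and $g-f$ is constant near $(\bar x,\bar v)$.*

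Subdifferential continuity is assumed of one function and passes to the other. Does prox-regularity pass in the same way? Convexity and the pln property can both be read from the subgradients alone [11], [9]. The subgradient characterizations of prox-regularity, in contrast, carry a side condition. In [13] and [2] the vector $\bar v$ must be a proximal subgradient. In [16], and in the recent accounts [7] and [10], it must be a regular (Fréchet) subgradient. It is not apparent whether the mapping $\partial g$ determines either condition.

We settle the question for continuous prox-regular functions on $\mathbb R^n$. A *modulus* is a continuous, concave, nondecreasing function $\omega:[0,\infty)\to[0,\infty)$ that vanishes exactly at $0$. It is *steep* if $\omega(t)/t\to\infty$ as $t\downarrow0$. A function $h$ *has modulus $\omega$* on a set if $|h(x)-h(x')|\le\omega(\|x-x'\|)$ there. Let $\mathcal C^{0,\omega}$ be the class of real functions on $\mathbb R^n$ that have a multiple of $\omega$ as a modulus on each compact set. If $\omega$ is not steep, these are the locally Lipschitz functions.

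**Theorem 1.2.** *For $n\ge1$ and a modulus $\omega$, the following are equivalent.*

(a) *If $f\in\mathcal C^{0,\omega}$ is prox-regular and $g$ is l.s.c. with $\partial g=\partial f$ on $\mathbb R^n$, then $g$ is prox-regular.*

(b) *For all such $f$ and $g$, the difference $g-f$ is constant near every pair in $\operatorname{gph}\partial f$.*

(c) *Either $n=1$ or $\omega$ is not steep.*

The sufficiency of (c) follows quickly from known results. Necessity comes from the next theorem, which also measures the extent of the failure. Write points of $\mathbb R^n$ as $(\xi,s)\in\mathbb R^{n-1}\times\mathbb R$.

**Theorem 1.3.** *Let $n\ge2$ and let $\omega$ be steep. There is a prox-regular $f\in\mathcal C^{0,\omega}$ with the following properties.*

(a) *The graph of $\partial f$ is a closed $n$-dimensional $C^\infty$ submanifold of $\mathbb R^{2n}$, and $\partial f(\xi,0)=\{2\xi\}\times\mathbb R$. The origin is the only solution of $0\in\partial f(x)$, and it is a tilt-stable global minimizer.*

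(b) *Let $D\subset\mathbb R^{n-1}$ be nonempty, closed and nowhere dense. Let $\theta:\mathbb R^{n-1}\to\mathbb R$ be $1$-Lipschitz and locally constant off $D$. Then there is $g\in\mathcal C^{0,\omega}$ such that*

$$\partial g=\partial f\ \text{ on }\mathbb R^n,\qquad (g-f)(\cdot,0)=\theta,\qquad \partial_pg(\xi,0)=\emptyset\ \text{ for }\xi\in D.$$

*If $0\in D$, then $g$ has no local minimizer.*

(c) *Conversely, if $g$ is l.s.c. and $\partial g=\partial f$, then $(g-f)(\cdot,0)$ is locally constant on a dense open subset of $\mathbb R^{n-1}$.*

Thus, for continuous functions of two or more variables, no condition on the mapping $\partial g$ alone, even a global one, characterizes prox-regularity. The same is true of local minimality and of tilt stability in the sense of [14]. Adding the squared norm of the remaining variables turns the planar pair $f,g$ into a counterexample in any Hilbert space of dimension at least two.

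The difficulty in Theorem 1.3 is to match all the subgradients of $f$ and $g$ off the hyperplane $s=0$, while keeping those subgradients large and $f$ prox-regular. This is done by the following result. Put

$$m_h(x):=\inf\{\|v\|:v\in\partial_ph(x)\},\qquad\inf\emptyset=\infty.$$

**Theorem 1.4.** *Let $n\ge2$, let $U\subset\mathbb R^n$ be nonempty and open, and let $\nu,\varphi:U\to(0,\infty)$ be continuous. Let $\omega$ be steep and $\lambda\in(0,1)$. Let $\mathcal F$ be a nonempty family of functions on $U$ that have a common Lipschitz constant on each compact subset and satisfy $m_F\ge\nu$.*

*Then there is an $n$-dimensional $C^\infty$ submanifold $S$, closed in $U\times\mathbb R^n$, on which $\|v\|\ge\lambda\nu(x)$, with the following property. For every $F\in\mathcal F$ there is $w_F:\mathbb R^n\to[0,\infty)$ with modulus $\omega$, zero off $U$ and at most $\varphi$ on $U$, such that $F+w_F$ is prox-regular on $U$ and*

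$$\operatorname{gph}\partial(F+w_F)=S.$$

For example, there is a single mapping, all of whose values have norm at least $0.99$, that is the subdifferential of a prox-regular function within $0.01$ of any given linear form of norm one. The functions we construct have subgradients in $U$ only along countably many line segments.

The closest earlier constructions known to us are the Lipschitz functions of Benoist [1], which share their proximal subgradients, and those of Borwein and Wang [6], which share a maximal Clarke subdifferential. These functions are not prox-regular, and every point is Clarke critical for them. From [4], Example 1.4, we take the idea that an infinite slope can conceal a change of constant. The scheme of small corrections on ever finer scales is familiar from convex integration.

In the Lipschitz case of Theorem 1.2, it matters that $f$ is prox-regular for every subgradient. The next example shows this by enlarging subdifferentials, in the spirit of [5] and [6]. Here and later, fix a Cantor set $D_0\subset[0,1]$ such that the Lebesgue measure

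$$\theta_0(t):=|D_0\cap(-\infty,t]|$$

is positive for all $t>0$. In particular $0\in D_0$.

**Example 1.5 (prox-regularity at one pair is not enough for Lipschitz functions).** *There are Lipschitz functions $f,g$ on $\mathbb R^2$ with $\partial f=\partial g$ such that $f$ is prox-regular at $0$ for $0$, $g$ is not, and $g-f$ is not constant near $(0,0)$.*

Let $U=\{s\ne0\}$ and $\Omega=\{v:\frac12<\|v\|<3\}$. Consider the $3$-Lipschitz functions $h$ that satisfy $\partial_ph(U)\subset\Omega$ and are locally affine on a dense open subset of $U$. Two members of this class are

$$F=|s|,\qquad G=\theta_0(\xi)+\min\{|s|,\ d(\xi,D_0)-|s|\}.$$

Suppose that a member $h$ is affine with gradient $a$ near $x_0\in U$, and that $[a,a']\subset\Omega$. Add to $h$ the function

$$\min\{\langle a'-a,x-x_0\rangle^+,\ \kappa(\tau-\|x-x_0\|_\infty)^+\}$$

with $\kappa,\tau>0$ small. By Lemma 2.1(a) below, the new proximal subgradients lie in $[a,a']$ or within $\kappa$ of $a$. So the sum stays in the class, and it is affine with gradient $a'$ on some disc. Since $\Omega$ is polygonally connected, finitely many such moves produce any prescribed gradient in $\Omega$.

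Enumerate the pairs $(B_j,a_j)$ consisting of a rational open disc in $U$ and a rational vector in $\Omega$. At step $j$, make the function affine with gradient $a_j$ near some $x_j\in B_j$. Do so by adding at most $2^{-j}s^2$, and nothing at $x_1,\dots,x_{j-1}$. The limit $\tilde h$ satisfies $h\le\tilde h\le h+s^2$ and $a_j\in\partial_p\tilde h(x_j)$. Together with Lemma 2.1(b), this gives $\partial\tilde h\equiv\overline\Omega$ on $U$.

Take $f=\tilde F$ and $g=\tilde G$. Then $\partial_pf(\xi,0)=\{0\}\times[-1,1]$. The set $\partial_pg(\xi,0)$ is the same for $\xi\notin D_0$ and is empty for $\xi\in D_0$. Hence both limiting subdifferentials equal $\overline\Omega\cup(\{0\}\times[-1,1])$ on the axis. For $f$, inequality (1) holds with $r=0$ whenever $\|v\|<\frac12$. On the other hand, $0\notin\partial_pg(0)$ and $(g-f)(\cdot,0)=\theta_0$.

## 2. Proof of the main results

We prove Theorem 1.4 first. The idea is to dig a fine network of one-way channels whose shapes are the same for all $F\in\mathcal F$. Only the heights of the channels depend on $F$. Each channel drains into a lower one, so no critical point is created. The function $F$ decides which channel serves as the outlet, but in the limit the subgradients do not record that choice.

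Closed balls are written $B(x;r)$. We begin with three standard facts.

**Lemma 2.1.** *Let all the functions below be continuous on an open subset of $\mathbb R^n$.*

(a) *If $h=\min\{h_1,\dots,h_k\}$ and $h(x)=h_i(x)$, then $\partial_ph(x)\subset\partial_ph_i(x)$.*

(b) *If $h_l\to h$ locally uniformly, then every pair in $\operatorname{gph}\partial_ph$ is a limit of pairs $(x_l,v_l)\in\operatorname{gph}\partial_ph_l$.*

(c) *If $m_h\ge a>0$ on $B(x;r)$, then $\min_{B(x;r)}h\le h(x)-ar$.*

**Proof.** Part (a) is immediate from (1).

For (b), let $v\in\partial_ph(x)$. For large $r$, the point $x$ is the unique minimizer of $h-\langle v,\cdot\rangle+r\|\cdot-x\|^2$ on a small closed ball around $x$. Minimizers $x_l$ of the same expression with $h_l$ in place of $h$ converge to $x$. Eventually $v-2r(x_l-x)\in\partial_ph_l(x_l)$.

For (c), let $0<a'<a$ and $\tau>0$. A minimizer $z$ of $h+a'(\|\cdot-x\|^2+\tau^2)^{1/2}$ on $B(x;r)$ cannot be an interior point, since that would give $m_h(z)\le a'$. Hence $h(z)+a'r\le h(x)+a'\tau$. Let $\tau\downarrow0$ and $a'\uparrow a$. □

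The next lemma is the only place in the proof of Theorem 1.4 where $n\ge2$ is used.

**Lemma 2.2.** *Let $n\ge2$, $R\ge\sqrt n$ and $\beta\in(0,1)$. There are disjoint translates $V_0,V_1,V_2$ of $\mathbb Z^n$, indexed modulo $3$, and $\eta\in(0,1)$ with the following property. Call $[q,p]$ an edge, with foot $q$, if $p\in V_j$ and $q\in V_{j+1}$ for some $j$, and $\|p-q\|\le R$. In the relative interior of each edge one can mark finitely many disjoint nondegenerate closed segments so that*

(a) *the unmarked part has at most $\beta$ times the length of the edge;*

(b) *the marked segments are at distance at least $\eta$ from every other edge.*

**Proof.** Let $V_j=a_j+\mathbb Z^n$, and call the points of these sets vertices. For almost every $(a_0,a_1,a_2)$ the $V_j$ are disjoint, and no three distinct vertices are collinear unless they lie in the same $V_j$. Indeed, in any other triple some $V_j$ supplies exactly one point. With the other two translations fixed, collinearity confines $a_j$ to a line, which is a null set. There are only countably many such conditions.

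The line through an edge then contains no third vertex, and the two ends determine which one is the foot. So distinct edges meet in at most one point. The family of edges is locally finite and $\mathbb Z^n$-periodic. From each edge delete, periodically, small open neighborhoods of its ends and of its finitely many intersection points. Mark what remains. There are finitely many edges modulo $\mathbb Z^n$, so compactness gives $\eta$. □

Fix a steep modulus $\omega$. Choose a smooth $\psi\ge0$ with support in $[1,2]$ and integral one, and put

$$\rho(t):=t+\int_1^2\psi(z)\sqrt{tz\,\omega(tz)}\,dz.$$

Then $\rho$ is a modulus, it is $C^\infty$ on $(0,\infty)$, and $\sqrt{t\omega(t)}\le\rho(t)-t\le2\sqrt{t\omega(t)}$. Consequently

$$\rho'\ge1,\qquad\rho'(0+)=\infty,\qquad\rho(t)=o(\omega(t))\ \text{ as }t\downarrow0. \tag{2}$$

By concavity, $\rho$ is subadditive, $\rho(ct)\le c\rho(t)$ for $c\ge1$, and $\rho(ct)\ge c\rho(t)$ for $0\le c\le1$.

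A *channel* consists of a segment $\sigma=\{q+tu:t_1\le t\le t_2\}$, where $\|u\|=1$ and $t_1<t_2$, and a function defined near $\sigma$ by

$$P_\sigma(q+tu+y)=b(t)+L\rho(\|y\|),\qquad y\perp u.$$

Here $L>0$, and $b$ is continuous near $[t_1,t_2]$ and $C^\infty$ except at $t_1$ and $t_2$. We require that $b'(t)\to+\infty$ as $t$ tends to $t_1$ or $t_2$ from either side. The *sheet* of the channel is

$$S_\sigma:=\{(q+tu,v):\ t_1<t<t_2,\ \langle v,u\rangle=b'(t)\}.$$

It is a closed $n$-dimensional $C^\infty$ submanifold of $\mathbb R^{2n}$. Since the left derivative of $b$ is $+\infty$ at both $t_1$ and $t_2$,

$$x\in\sigma,\ v\in\partial_pP_\sigma(x)\quad\Longrightarrow\quad(x,v)\in S_\sigma. \tag{3}$$

Let $U\subset\mathbb R^n$ be open, $\nu:U\to(0,\infty)$ continuous, and $\mathcal H$ a family of functions on $U$. We call $(U,\nu,\mathcal H)$ *admissible* if $m_h\ge\nu$ for all $h\in\mathcal H$ and, on each compact subset of $U$, the members of $\mathcal H$ have a common modulus of the form $C\rho$.

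**Proposition 2.3.** *Let $n\ge2$ and let $(U,\nu,\mathcal H)$ be admissible. Let $K\subset U$ be compact, $N,\alpha>0$, $\lambda\in(0,1)$, and let $\varphi:U\to(0,\infty)$ be continuous.*

*There exist finitely many channels with disjoint segments, whose union $Z$ lies in $U$, and a continuous function $\tilde\nu$ on $U\setminus Z$, with the following property. To each $h\in\mathcal H$ one can assign $w_h:\mathbb R^n\to[0,\infty)$ so that, with $\tilde h=h+w_h$:*

(a) *$w_h$ has compact support in $U$, has modulus $\alpha\omega$, and is at most $\varphi$ on $U$;*

(b) *$m_{\tilde h}\ge\lambda\nu$ on $U$;*

(c) *for each of the channels, $\tilde h-P_\sigma$ is constant on a neighborhood of $\sigma$;*

(d) *$(U\setminus Z,\tilde\nu,\{\tilde h:h\in\mathcal H\})$ is admissible, $\tilde\nu\ge\lambda\nu$, $\tilde\nu\ge N$ on $K\setminus Z$, and $\tilde\nu(x)\to\infty$ as $d(x,Z)\to0$.*

**Proof.** If $K=\emptyset$, take $Z=\emptyset$, $w_h=0$ and $\tilde\nu=\nu$. Otherwise choose $\chi\in C_c^\infty(U)$ with $0\le\chi\le1$, open sets $W,W_1$, and compact sets $Q,Q'$ such that

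$$K\subset W,\quad\overline W\subset W_1\subset\{\chi=1\},\quad\operatorname{supp}\chi\subset\operatorname{int}Q,\quad Q\subset\operatorname{int}Q',\quad Q'\subset U.$$

Let $C\rho$ be a common modulus for $\mathcal H$ on $Q'$. Increase $N$, if necessary, so that $N\ge\max_{Q'}\nu$. Set

$$\gamma=\tfrac15(1-\lambda)\min_{Q'}\nu,\qquad R=2\sqrt n\,N/\gamma,\qquad\beta=\gamma/N.$$

Take the network and the number $\eta$ given by Lemma 2.2, and put

$$L=C+\frac{(3C+N)R+1}{\eta},\qquad M=2N+1+2L.$$

Note that $R>2\sqrt n$ and $L\ge\max\{N,1\}$. By (2), we can choose $\tau>0$ such that

$$\tau\le\min_Q\varphi,\qquad\tau\sup\|\nabla\chi\|\le\gamma,\qquad\min\{\tau,(M+C)\rho\}\le\alpha\omega. \tag{4}$$

Finally, choose $\delta>0$ so small that:

- $B(x;2R\delta)\subset Q'$ for $x\in Q$, and $B(x;R\delta)\subset W_1$ for $x\in W$;
- $|\nu(x)-\nu(x')|\le\gamma$ whenever $x,x'\in Q'$ and $\|x-x'\|\le R\delta$;
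- $2(M+C)R\rho(\delta)\le\tau/4$.

Scale the network by $\delta$, and keep only the finitely many edges whose foot $q$ satisfies $B(q;R\delta)\subset Q'$. In particular, every edge whose foot is within $R\delta$ of $Q$ is kept. From now on, edges and marked segments are those of this finite network.

Consider an edge $e=[q,p]$ with foot $q=q_e$, length $\ell$ and direction $u=(p-q)/\ell$. Let $J\subset(0,\ell)$ be the closed set of parameters $t$ for which $q+tu$ is marked, and let $T$ be its finite boundary. For $0\le t\le\ell$ define

$$b_e(t)=\int_0^t\Big(\nu(p)-4\gamma+N\mathbf 1_{[0,\ell]\setminus J}(z)+\kappa\sum_{t_0\in T}\rho'(|z-t_0|)\Big)dz.$$

Extend $b_e$ continuously to $\mathbb R$ by constants. The number $\kappa\in(0,1]$ is chosen so that $2\kappa\,\#T\le\min\{1,\gamma\ell/\rho(\ell)\}$ for every edge.

The integrand is positive, and the integral of $\rho'(|\cdot-t_0|)$ over an interval of length $d$ is at most $2\rho(d)$. Hence $b_e$ has modulus $(2N+1)\rho$, and Lemma 2.2(a) gives

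$$0\le b_e\le(\nu(p)-2\gamma)\ell\le(\nu(p)-2\gamma)R\delta. \tag{5}$$

Define on $\mathbb R^n$

$$P_e(q+tu+y)=b_e(t)+L\rho\big(d(t,[0,\ell])\big)+L\rho(\|y\|),\qquad y\perp u.$$

This function has modulus $M\rho$, vanishes at $q$, and satisfies $P_e\ge L\rho(d(\cdot,e))$. It makes each marked segment of $e$ into a channel.

Nothing so far depends on the individual function $h$. For $h\in\mathcal H$, put

$$c_h(q)=\min_{B(q;\sqrt n\delta)}h,\qquad H=\min_e\,\{c_h(q_e)+P_e\}.$$

**Claim 1.** *We have $|H-h|\le\tau/4$ on $Q$. Each marked segment of an edge $e$ has a neighborhood, independent of $h$, on which $H=c_h(q_e)+P_e$.*

*Proof of Claim 1.* Let $x\in Q'$. Every point of $B(q_e;\sqrt n\delta)$ is within $d(x,e)+2R\delta$ of $x$. Therefore

$$c_h(q_e)+P_e(x)\ge h(x)+(L-C)\rho(d(x,e))-2CR\rho(\delta). \tag{6}$$

If $x\in Q$, some edge has its foot within $\sqrt n\delta$ of $x$, and that edge gives $H(x)\le h(x)+MR\rho(\delta)$. With (6) and the choice of $\delta$, this proves the first assertion.

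Now let $x$ be a marked point of $e$. By (5) and the inequality $\delta\le\rho(\delta)$,

$$c_h(q_e)+P_e(x)\le h(q_e)+NR\delta\le h(x)+(C+N)R\rho(\delta).$$

For any other edge $e'$ we have $\rho(d(x,e'))\ge\rho(\eta\delta)\ge\eta\rho(\delta)$. By (6) and the definition of $L$,

$$c_h(q_{e'})+P_{e'}(x)\ge h(x)+\big((C+N)R+1\big)\rho(\delta).$$

The gap is at least $\rho(\delta)$, and all the competing functions have modulus $M\rho$. The second assertion follows.

**Claim 2.** *For every vertex $p\in Q$, we have $H(p)<c_h(p)$.*

*Proof of Claim 2.* Let $p\in\delta V_j$, and let $c_h(p)=h(x)$ with $\|x-p\|\le\sqrt n\delta$. Put $r=(R-2\sqrt n)\delta$. On $B(x;r)$ we have $m_h\ge\nu(p)-\gamma$. By Lemma 2.1(c), some $z\in B(x;r)$ satisfies

$$h(z)\le c_h(p)-(\nu(p)-\gamma)r.$$

Pick $q\in\delta V_{j+1}$ within $\sqrt n\delta$ of $z$. Then $\|p-q\|\le R\delta$, so $[q,p]$ is one of our edges. Also $c_h(q)\le h(z)$. By (5),

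$$H(p)-c_h(p)\le(\nu(p)-2\gamma)R\delta-(\nu(p)-\gamma)r=\big(2\sqrt n(\nu(p)-\gamma)-\gamma R\big)\delta<0.$$

**Claim 3.** *Let $x\in Q$. Then $m_H(x)\ge\lambda\nu(x)$. If $x$ is not a marked point, then $m_H(x)\ge N$.*

*Proof of Claim 3.* Let $v\in\partial_pH(x)$, and let $e=[q,p]$ attain the minimum defining $H(x)$. Then $v\in\partial_pP_e(x)$ by Lemma 2.1(a). We have $x\ne q$, for otherwise $H(x)=c_h(x)$, against Claim 2. Write $x=q+tu+y$.

If $y\ne0$, the component of $v$ orthogonal to $u$ has norm $L\rho'(\|y\|)\ge L$. If $y=0$ and $t\notin[0,\ell]$, then $|\langle v,u\rangle|\ge L$. In both cases $\|v\|\ge N\ge\nu(x)$.

In the remaining case $y=0$ and $0<t\le\ell$. The left difference quotients of $b_e$ give

$$\langle v,u\rangle\ge\nu(p)-4\gamma\ge\nu(x)-5\gamma\ge\lambda\nu(x).$$

When $t\notin J$, they give $\langle v,u\rangle\ge N$. This proves Claim 3.

Now define

$$w_h=\min\{\tau\chi,\ H-h+\tau/2\}\ \text{ on }Q,\qquad w_h=0\ \text{ off }Q.$$

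By Claim 1, the second entry lies between $\tau/4$ and $3\tau/4$. So $0\le w_h\le\tau$, and $w_h$ vanishes off $\operatorname{supp}\chi$. It has modulus $(M+C)\rho$ on $Q$. As it vanishes on the boundary of $Q$, it has that modulus on $\mathbb R^n$. Part (a) now follows from (4).

On $Q$ we have $\tilde h=\min\{h+\tau\chi,\ H+\tau/2\}$ and $m_{h+\tau\chi}\ge\nu-\gamma\ge\lambda\nu$. Lemma 2.1(a) and Claim 3 give (b) on $\operatorname{int}Q$. Off $\operatorname{supp}\chi$, part (b) holds because $\tilde h=h$.

As channels, take the marked segments that meet $W$. They lie in $W_1$, where $\tilde h=H+\tau/2$. Claim 1 gives (c), with neighborhoods independent of $h$. Claim 3 gives $m_{\tilde h}\ge N$ on $W\setminus Z$.

There is also $d_0>0$, independent of $h$, such that

$$m_{\tilde h}(x)\ge\kappa\rho'(d(x,Z))\quad\text{when }0<d(x,Z)<d_0.$$

To see this, use (c) for the segment nearest to $x=q+tu+y$. If $y\ne0$, then $\|y\|\le d(x,Z)$ and $m_{\tilde h}(x)\ge L\rho'(\|y\|)$. If $y=0$, then $d(x,Z)=|t-t_0|$ for some $t_0\in T$, and $b_e'(t)\ge\kappa\rho'(|t-t_0|)$.

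Let $\chi_0:\mathbb R^n\to[0,1]$ be continuous, equal to $1$ on $K$ and to $0$ off $W$. Then (d) holds with

$$\tilde\nu=\max\big\{\lambda\nu,\ N\chi_0,\ \kappa\big(\rho'(d(\cdot,Z))-\rho'(d_0)\big)\big\},$$

where the last entry is omitted if $Z=\emptyset$. □

**Proof of Theorem 1.4.** Choose $\lambda_k\in(0,1)$ with $\prod_{k\geq1}\lambda_k=\lambda$, and compact sets $A_k$ increasing to $U$. We construct admissible triples $(U_k,\nu_k,\{F_k:F\in\mathcal F\})$. Here $U_k=U\setminus Z_k$, the set $Z_k$ is the union of the segments created in the first $k$ steps, and $\nu_k(x)\to\infty$ as $d(x,Z_k)\to0$.

Start with $Z_0=\emptyset$, $\nu_0=\nu$ and $F_0=F$. This triple is admissible because $t\le\rho(t)$. At step $k$ the set

$$K=\{x\in A_k\cap U_{k-1}:\ \lambda_k\nu_{k-1}(x)\le k\}$$

is compact, since $\nu_{k-1}$ tends to infinity at $Z_{k-1}$. Apply Proposition 2.3 on $U_{k-1}$ with this $K$, and with $k,2^{-k},\lambda_k,2^{-k}\varphi$ in place of $N,\alpha,\lambda,\varphi$. Let $\nu_k$ be the resulting $\tilde\nu$. Define $F_k$ on all of $U$ by adding the resulting correction to $F_{k-1}$. Then

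$$\nu_k\ge\lambda_k\nu_{k-1}\ \text{ on }U_k,\qquad\nu_k\ge k\ \text{ on }A_k\cap U_k. \tag{7}$$

In particular $\nu_k$ tends to infinity at the old segments as well as at the new ones.

Let $w_F$ be the sum of all the corrections. It has the required modulus and bounds, and $F_k$ increases locally uniformly on $U$ to $f:=F+w_F$. Let $S_k$ be the union of the sheets created in the first $k$ steps, and put

$$S=\bigcup_kS_k,\qquad E_k=S_k\cup\{(x,v):\ x\in U_k,\ \|v\|\ge\lambda\nu_k(x)\}.$$

These sets do not depend on $F$. Each $E_k$ is closed in $U\times\mathbb R^n$, because $\nu_k$ tends to infinity at $Z_k$.

We check that $\operatorname{gph}\partial_pF_l\subset E_k$ for $l\ge k$. Over $Z_k$ this follows from (3) and Proposition 2.3(c), since each later correction vanishes near the existing segments. On $U_k$ we have

$$m_{F_l}\ge\lambda_{k+1}\cdots\lambda_l\,\nu_k$$

by induction on $l$. At points of $U_{l-1}$ this follows from Proposition 2.3(b) and (7). Near the other points of $U_k$ we have $F_l=F_{l-1}$.

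Lemma 2.1(b) now gives $\operatorname{gph}\partial f\subset E_k$ for every $k\ge0$. By (7), a point outside all the $Z_k$ has no subgradient. Hence $\operatorname{gph}\partial f\subset S$.

For the converse, let $(\bar x,\bar v)\in S_\sigma$, where $\sigma$ was created at step $k$. Near $\sigma$ we have $f\ge F_k=P_\sigma+\text{const}$, with equality on $\sigma$. Let $(x,v)\in S_\sigma$ be near $(\bar x,\bar v)$, with $x=q+tu$, and let $x'=q+t'u+y$ be near $\bar x$. If $r$ is a local bound for $|b''|$, then (2) gives

$$\begin{aligned}f(x')-f(x)&\ge b(t')-b(t)+L\rho(\|y\|)\\&\ge b'(t)(t'-t)-\tfrac r2(t'-t)^2+\|v\|\,\|y\|\\&\ge\langle v,x'-x\rangle-\tfrac r2\|x'-x\|^2.\end{aligned} \tag{8}$$

Thus $S=\operatorname{gph}\partial f$. In particular $S$ is closed in $U\times\mathbb R^n$ and contained in $E_0$, which is the bound $\|v\|\ge\lambda\nu(x)$.

Near $(\bar x,\bar v)$ the set $E_k$ coincides with $S_\sigma$, and therefore so does $S$. Hence $S$ is a $C^\infty$ submanifold, and (8) is the prox-regularity of $f$ at $\bar x$ for $\bar v$. □

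For the positive statements we use three known results. The first two concern an l.s.c. function $g$ on $\mathbb R^n$, finite at $\bar x$, and the inequality

$$\langle v-v',x-x'\rangle\ge-r\|x-x'\|^2\quad\text{for }(x,v),(x',v')\in\operatorname{gph}\partial g. \tag{9}$$

(i) If (9) holds for pairs near $(\bar x,\bar v)$, and $\bar v$ is a regular subgradient of $g$ at $\bar x$, then $g$ is prox-regular at $\bar x$ for $\bar v$. See [16], Theorem 1, and for this form [7], Theorem 2.7.

(ii) If (9) holds for all $x,x'$ near $\bar x$, with no restriction on $v,v'$, then $g$ is pln at $\bar x$ ([9], Corollary 2.3). It is then prox-regular at $\bar x$ for every subgradient.

(iii) Let $f$ be prox-regular at $0$ for $0$, and let $\mu>0$ be small. There is a continuous map $z\mapsto(x(z),v(z))\in\operatorname{gph}\partial f$, defined near $0$, with $x(0)=v(0)=0$ and $x(z)+\mu v(z)=z$ ([13], Theorem 4.4).

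**Proposition 2.4.** *Let $f,g$ be l.s.c. on $\mathbb R^n$ with $\partial f=\partial g$ near $\bar x$. Let $f$ be prox-regular and subdifferentially continuous at $\bar x$ for $\bar v$. Then $g$ is prox-regular at $\bar x$ for $\bar v$ in each of the following cases:*

(a) *$\bar v$ is a regular subgradient of $g$ at $\bar x$;*

(b) *$f$ is Lipschitz near $\bar x$ and prox-regular at $\bar x$ for every subgradient;*

(c) *$n=1$.*

**Proof.** (a) Adding two instances of (1) for $f$ gives (9) near $(\bar x,\bar v)$. Apply (i).

(b) Near $\bar x$ the mapping $\partial f$ is bounded and has closed graph. So finitely many of the neighborhoods in the definition of prox-regularity cover all pairs $(x,v)\in\operatorname{gph}\partial f$ with $x$ near $\bar x$. Thus (1) holds for all these pairs with a single $r$, and (ii) applies.

(c) Translate, and add the same quadratic to $f$ and $g$. We may then assume that $\bar x=\bar v=0$ and that (1) holds with $r=0$ whenever $v\in\partial f(x)$ and $|x|,|x'|,|v|<\varepsilon$. This part of the graph is monotone.

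Suppose first that $\partial f(0)$ contains some $a$ with $0<|a|<\varepsilon$. Every $w$ strictly between $0$ and $a$ belongs to $\partial f(0)=\partial g(0)$. A pair $(x,v)$ in the graph near $(0,w)$ satisfies $vx\ge0$ and $(v-a)x\ge0$, which forces $x=0$. So $w$ is a limit of proximal subgradients of $g$ at the point $0$ itself. The set of regular subgradients at a point is closed. Letting $w\to0$ puts us in case (a).

If there is no such $a$, use (iii). For small $z\ne0$ we have $x(z)\ne0$ and $x(z)v(z)\ge0$, so $x(z)$ has the sign of $z$. The points $x(z)$ therefore cover an interval around $0$. On that interval $f$ is finite and has a supporting line at each point, so it is convex. Now (ii) applies. □

**Proof of Theorem 1.3.** Let $U=\{s\ne0\}$. Let $\mathcal F$ consist of the restrictions to $U$ of

$$F(\xi,s)=\|\xi\|^2+\rho(|s|)$$

and of all the functions

$$G(\xi,s)=\|\xi\|^2+\theta(\xi)+\min\{\rho(|s|),\ d(\xi,D)-\rho(|s|)\},$$

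with $D$ and $\theta$ as in (b). They have a common Lipschitz constant on each compact subset of $U$. By Lemma 2.1(a), the last coordinate of each of their proximal subgradients on $U$ is $\pm\rho'(|s|)$.

Apply Theorem 1.4 with $\nu=\rho'(|s|)$, $\lambda=\frac12$ and $\varphi=s^2$. Put $f=F+w_F$ and $g=G+w_G$ on $\mathbb R^n$. By (2), these functions belong to $\mathcal C^{0,\omega}$. Over $U$, their proximal and limiting subdifferentials all have the same graph $S$. Since $\|v\|\ge\frac12\rho'(|s|)$ on $S$, this set is closed in all of $\mathbb R^{2n}$.

We have $f\ge F$, with equality on the hyperplane $s=0$. Hence, for $a$ in a bounded set and $|s'|$ small,

$$f(\xi',s')\ge f(\xi,0)+\langle2\xi,\xi'-\xi\rangle+as'. \tag{10}$$

It follows that $\partial_pf(\xi,0)=\{2\xi\}\times\mathbb R$. If $\xi\notin D$, then $G-F$ is constant near $(\xi,0)$, and the same formula holds for $\partial_pg(\xi,0)$. If $\xi\in D$, then

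$$g(\xi,s)-g(\xi,0)\le-\rho(|s|)+s^2,$$

so $\partial_pg(\xi,0)=\emptyset$. Since $D$ is nowhere dense, taking closures gives

$$\operatorname{gph}\partial f=\operatorname{gph}\partial g=S\cup\Gamma,\qquad\Gamma=\{((\xi,0),(2\xi,a)):\ \xi\in\mathbb R^{n-1},\ a\in\mathbb R\}.$$

The sets $S$ and $\Gamma$ are disjoint closed submanifolds. The function $f$ is prox-regular along $S$ by Theorem 1.4, and along $\Gamma$ by (10). Its only critical point is the origin. Since $\rho(t)\ge t$, for $|a|<1$ the function $f-\langle(\zeta,a),\cdot\rangle$ has the unique global minimizer $(\zeta/2,0)$. This point is a Lipschitz function of the tilt $(\zeta,a)$, so the origin is tilt-stable. This proves (a).

By construction, $(g-f)(\cdot,0)=\theta$. At a local minimizer $x$ of $g$ we would have $0\in\partial_pg(x)\subset\partial f(x)$, and so $x=0$. This is impossible when $0\in D$, which completes (b).

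For (c), let $g$ be any l.s.c. function with $\partial g=\partial f$. Each pair in $\Gamma$ is a limit of pairs in $\operatorname{gph}\partial_pg$. These eventually lie in $\Gamma$, because $S$ is closed. At each of them, Proposition 2.4(a) and Theorem 1.1 apply. Thus $(g-f)(\cdot,0)$ is constant near each point of a dense subset of $\mathbb R^{n-1}$. □

**Proof of Theorem 1.2.** Parts (b) and (c) of Proposition 2.4 show that (c) implies (a). Theorem 1.1 shows that (a) implies (b).

Suppose that (c) fails. Apply Theorem 1.3 with $D=D_0\times\mathbb R^{n-2}$ and $\theta(\xi)=\theta_0(\xi_1)$. The pairs $((\xi,0),(2\xi,0))$ lie in $\operatorname{gph}\partial f$ and tend to $(0,0)$ as $\xi\to0$. But $(g-f)(\xi,0)$ is zero at $\xi=0$ and positive whenever $\xi_1>0$. So (b) fails. □
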